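# Optimal Region Search with Thematic Diversity: The Square-Root Ratio Is Tight under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Region search asks for a connected subgraph of largest score whose edges cost at most $\Delta$. The algorithm AppORS of Chen et al. has ratio $O(\sqrt k)$, where $k=\Delta/b_{min}$ and $b_{min}$ is the smallest edge cost. Its analysis needs only a monotone subadditive score that can be maximized under a cardinality constraint. We show that under these assumptions the ratio cannot be improved. Our hard score is an explicit extension of keyword diversity, which we call thematic diversity. It is subadditive but not submodular, and its cardinality problem is trivial. Assuming Gap-ETH, no algorithm running in time $g(k)\,n^{O(1)}$ has ratio $o(\sqrt k)$ for this score, even on trees with unit costs. Assuming randomized ETH, no polynomial-time algorithm has ratio $\sqrt k/(\log\log k)^{C}$, for some constant $C$. Under Gap-ETH, the same construction gives a tight trade-off between time and ratio for binary constraint satisfaction on complete bipartite graphs.

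## 1 Introduction

Location-based services often recommend an area of a city rather than a single place. Chen et al. [2020] model this task as optimal region search with submodular maximization (ORS-SM). A region is a connected subgraph of a spatial network, and its total edge cost is limited by a budget $\Delta$. Their algorithm AppORS picks about $\sqrt k$ good locations near a root and joins them by shortest paths, where $k=\Delta/b_{min}$. Its ratio is $O(\sqrt k)$.

For monotone submodular scores, later work has reduced the ratio to $O(\log k)$ [Belgi and Nutov, 2026]. AppORS, however, needs less than submodularity. Its analysis uses only that the score is monotone and subadditive, and that a good set of a prescribed size can be found. We ask how far its guarantee can be improved under these assumptions.

A small change to one of the applications of Chen et al., the most diversified region search, answers the question. Suppose that keywords are grouped into themes, and themes into topics. The topic *food* may have an Italian theme {pizza, pasta} and a Japanese theme {sushi, ramen}. A visitor follows one theme in each topic and counts the distinct keywords of those themes that the region offers. Thus {pizza, sushi} scores 1, and {pizza, sushi, ramen} scores 2. We call this score *thematic diversity*. It is not submodular, since ramen adds nothing to {pizza} but adds 1 to {pizza, sushi}. AppORS still achieves $O(\sqrt k)$ for it (Theorem 1).

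This paper makes three contributions.

1. Under Gap-ETH, an algorithm for thematic diversity that runs in time $O(n^\gamma)$ has ratio $\Omega(\sqrt k/\gamma)$, even for fixed $k$ and on trees with unit costs (Theorem 2). So AppORS is optimal up to a constant factor among polynomial-time and fixed-parameter algorithms.
2. Under randomized ETH, the lower bound for polynomial time is $\sqrt k/(\log\log k)^{O(1)}$ (Theorem 3). It is $\sqrt k/(\log k)^{O(1)}$ on trees of maximum degree three (Theorem 4).
3. Under Gap-ETH, binary constraint satisfaction with $r$ variables on each side of a complete bipartite graph has no $O(n^\gamma)$-time approximation with ratio $o(r/\gamma)$. This is tight (Theorem 5).

The score is written out in the input, so the bounds do not rest on hiding it behind an oracle. They do not apply to submodular scores. In the hard instances, $k$ is much smaller than the number $n$ of locations.

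## 2 Related Work

Regions were modelled as connected subgraphs by Cao et al. [2014], for additive scores. The square-root technique of AppORS comes from Kuo et al. [2014], who place costs on nodes.

Better ratios are known for monotone submodular scores. Chekuri and Pál [2005] and Ghuge and Nagarajan [2020] give $O(\log k)$ and $O(\log k/\log\log k)$ in quasi-polynomial time. Cervenjak et al. [2026] give $O(k^\varepsilon)$ in polynomial time for unit costs. Belgi and Nutov [2026] give a polynomial-time $O(\log k)$ ratio for walks, which carries over to ORS-SM by cutting an Euler tour of the optimum. Nearly logarithmic hardness follows from group Steiner tree [Halperin and Krauthgamer, 2003; Chekuri and Pál, 2005]. We know of no stronger published hardness for explicit subadditive scores whose cardinality problem is easy. For general subadditive scores, demand queries solve the cardinality problem within a factor of 2 [Badanidiyuru et al., 2012], so AppORS applies to them too.

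Our proof is closest to work on binary constraint satisfaction (2-CSP) with $K$ variables. Dinur and Manurangsi [2018] rule out ratio $K/2^{(\log K)^{1/2+\xi}}$ for every $\xi>0$, in polynomial time under ETH and in fixed-parameter time under Gap-ETH. These are the best bounds we know of under those hypotheses. Manurangsi et al. [2021] rule out ratio $o(K)$ for densest $K$-subgraph, under an average-case hypothesis on planted cliques. A hardness result for 2-CSP does not by itself suffice here, because a region can choose many values for one variable.

We borrow three ideas. Covering the clauses by a disperser is from Chalermsook et al. [2017]. Vertices that store a short hash of every block of a witness appear in Karthik et al. [2019] and Karthik and Livni Navon [2021]. Lemma 3 is the standard probabilistic construction of lossless expanders; see Guruswami et al. [2009]. Our addition is to apply lossless expansion to all the stored hashes at once, with multiplicities (Lemmas 4 and 6). This bounds the soundness with no factor that grows with the number of variables.

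## 3 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected network with $n$ nodes and positive edge costs. We assume $\Delta\ge b_{min}$ and write $k=\Delta/b_{min}$. Approximation ratios are at least 1, and $\log$ is to base 2.

**Definition 1. Region.** *A region $R$ is a connected subgraph of $\mathcal G$. Its budget value $BS(R)$ is the total cost of its edges.*

**Definition 2. Thematic Diversity.** *Each node carries at most one keyword. Each keyword belongs to one theme, and each theme belongs to one topic. For $S\subseteq\mathcal V$, let $\mathcal K_\sigma(S)$ be the set of keywords of theme $\sigma$ carried by nodes of $S$. The score of $S$ is*

$$OS(S)=\sum_{\text{topics } j}\ \max_{\text{themes }\sigma\text{ of } j}|\mathcal K_\sigma(S)|.$$

*The score of a region is that of its node set.*

**Definition 3. Optimal Region Search with Thematic Diversity (ORS-TD).** *Given $\mathcal G$, the keywords, themes and topics, and $\Delta$, find a region $R$ that maximizes $OS(R)$ subject to $BS(R)\le\Delta$.*

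If each topic has one theme, $OS$ counts distinct keywords, as in the most diversified region search.

**Lemma 1.** *$OS$ is monotone and subadditive. Given $A\subseteq\mathcal V$ and $K$, a subset of $A$ with at most $K$ nodes and maximum score can be found in polynomial time.*

*Proof.* Each function $|\mathcal K_\sigma(\cdot)|$ is monotone and subadditive, and maxima and sums preserve both properties.

In each topic, take a theme that maximizes $|\mathcal K_\sigma(A)|$, and take one node of $A$ for each keyword in $\mathcal K_\sigma(A)$. The resulting set $X$ has $OS(A)$ nodes, and each subset of $X$ scores its own size. Every $S\subseteq A$ has $OS(S)\le\min\{|S|,OS(A)\}$. Hence any $\min\{K,|X|\}$ nodes of $X$ are optimal. ■

Our reductions start from the following problem, for constants $D\ge1$ and $0<\varepsilon\le1$. In **Gap-SAT**, the input is a 3-CNF formula $\Phi$ on $N$ variables, each occurring in at least one and at most $D$ clauses. The task is to distinguish satisfiable formulas from *far* formulas, in which every assignment falsifies at least $\varepsilon N$ clauses. We take Gap-ETH and ETH in their forms against bounded-error randomized algorithms, and use two standard facts.

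- **(H1)** Under Gap-ETH, there are $D,\varepsilon$ and $\delta>0$ such that Gap-SAT has no $O(2^{\delta N})$-time algorithm.
- **(H2)** Under ETH, there are $D,\varepsilon$ and $\kappa\ge1$ such that Gap-SAT has no $O(2^{N/(\log N)^\kappa})$-time algorithm.

(H1) is Gap-ETH [Dinur, 2016; Manurangsi and Raghavendra, 2017] after the linear-size reduction to bounded occurrences [Papadimitriou and Yannakakis, 1991]. (H2) follows from the sparsification lemma [Impagliazzo et al., 2001] and the PCP theorem of quasi-linear size [Dinur, 2007]. Below, unspecified constants depend only on $D,\varepsilon,\delta$ and $\kappa$.

## 4 The Guarantee of AppORS

We first check that AppORS applies to ORS-TD. The argument is that of Kuo et al. [2014] and Chen et al. [2020], with Lemma 1 in place of the greedy subroutine.

> **Algorithm 1: AppORS for ORS-TD**
>
> 1. Set $K=\lfloor\sqrt k\rfloor$ and $d=b_{min}\sqrt k$.
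> 2. For each node $v$, use Lemma 1 to find a best set $S_v$ of at most $K$ nodes within distance $d$ of $v$.
> 3. Choose $v$ that maximizes $OS(S_v)$. Return $v$ together with shortest paths from $v$ to the nodes of $S_v$.

**Theorem 1.** *Algorithm 1 is a polynomial-time $6\sqrt k$-approximation for ORS-TD on every network.*

*Proof.* The output costs at most $Kd\le\Delta$.

Take an Euler tour of a spanning tree of an optimal region, and omit the final return to the start. Its visits occur at positions in $[0,2\Delta)$ that are at least $b_{min}$ apart. Cover this range by $\lceil2\sqrt k\rceil\le3\sqrt k$ half-open intervals of length $d$.

An interval contains at most $\lceil\sqrt k\rceil\le2K$ visits, all within distance $d$ of the first one. The optimal region is therefore covered by at most $6\sqrt k$ sets, each of which is a candidate for some $S_v$. Subadditivity and monotonicity give the ratio. ■

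## 5 A Matching Lower Bound

We turn a formula into a tree with $r$ topics. A theme will be an assignment to a small part of the formula. A branch of the tree will record a short hash of a whole assignment, under one of $r$ hash functions. A satisfying assignment lets $r$ branches serve all $r$ topics, for a score of $r^2$. For a far formula, serving many topics on one branch forces many hash collisions. The total supply of collisions is only linear in $r$.

### 5.1 Two Random Tables

Let $r\ge2$ be an integer and let $t\ge2$ be a power of two. The parameter $t$ controls the size of the tree. Put

$$\lambda=\lceil\log r\rceil,\qquad m=4t\lambda,\qquad \eta=\frac{\varepsilon}{4D},\qquad \tau=\Big\lceil t\ln\frac2\eta\Big\rceil,\qquad M=\Big\lceil\frac{24\tau\lambda}{\eta}\Big\rceil .$$

Then $\tau=O(t)$ and $m,M=O(t\lambda)$. It is essential that $\tau$ does not depend on $r$.

**Lemma 2.** *Form $T_1,\dots,T_r\subseteq[M]$ by including each element in each set independently with probability $1/t$. With probability at least $0.99$:*

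- *(a) every $T_j$ has at most $2M/t$ elements;*
- *(b) the union of any $\tau$ of the sets misses at most $\eta M$ elements.*

*Proof.* By the Chernoff bound, (a) fails with probability at most $re^{-M/(3t)}\le e^{-31\lambda}$.

A fixed choice of $\tau$ sets misses each element independently with probability $(1-1/t)^\tau\le\eta/2$. It therefore misses more than $\eta M$ elements with probability at most $e^{-\eta M/6}\le e^{-4\tau\lambda}$. There are at most $r^\tau\le e^{\tau\lambda}$ choices. Since $\tau\ge5$, the total failure probability is below $0.01$. ■

**Lemma 3.** *Let $h_1,\dots,h_r:\{0,1\}^m\to\{0,1\}^{m/t}$ be independent uniformly random functions. With probability at least $0.99$, every $P\subseteq\{0,1\}^m$ with $|P|\le r$ satisfies*

$$\sum_{i=1}^r\big(|P|-|h_i(P)|\big)\le4t|P|. \tag{1}$$

*Proof.* Fix $P$ of size $p\ge1$, and reveal the $rp$ hash values one at a time. Call a value a repeat if the same function has produced it before. The left side of (1) is the number of repeats.

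Whatever the past, each value is a repeat with probability at most $r2^{-4\lambda}$. So the probability of at least $x=4tp$ repeats is at most

$$\binom{rp}{x}\big(r2^{-4\lambda}\big)^x\le\big(r^22^{-4\lambda}\big)^x\le2^{-2\lambda x}=2^{-2mp},$$

where we used $\binom{rp}{x}\le(erp/x)^x\le r^x$. There are at most $2^{mp}$ sets of size $p$. Summing over $p$ bounds the failure probability by $2^{1-m}<0.01$, since $m\ge8$. ■

We call the two tables *good* if they have the properties in Lemmas 2 and 3. They depend on $r$ and $t$, but not on the formula. The next lemma extends (1) from sets to lists.

**Lemma 4.** *Suppose the tables are good. Let $p_1,\dots,p_\ell\in\{0,1\}^m$ be a list with $\ell\le r$, possibly with repetitions. For each $i$ and each value $w$ that $h_i$ takes on the list, let $\mathrm{top}_i(w)$ be a most frequent string of the list among those that $h_i$ maps to $w$. Then at most $4t\ell$ pairs $(j,i)$ satisfy $p_j\ne\mathrm{top}_i(h_i(p_j))$.*

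*Proof.* For $u\ge1$, let $P_u$ be the set of strings that occur at least $u$ times. Then $\sum_u|P_u|=\ell$.

A value $w$ lies in $h_i(P_u)$ exactly when $\mathrm{top}_i(w)$ occurs at least $u$ times. Hence $\sum_u|h_i(P_u)|$ is the number of positions $j$ with $p_j=\mathrm{top}_i(h_i(p_j))$. The number of pairs in the statement is thus

$$\sum_u\sum_{i=1}^r\big(|P_u|-|h_i(P_u)|\big)\le\sum_u4t|P_u|=4t\ell .\qquad ■$$

### 5.2 The Construction

Let $\Phi$ be a Gap-SAT instance with

$$N\ge t\,m\,M^D. \tag{2}$$

**Groups.** There are at most $DN$ clauses. Split them into $M$ groups, each with at most $2DN/M$ clauses.

**Blocks.** The *type* of a variable is the set of groups in which it occurs. There are at most $M^D$ types. Split the variables of each type into *blocks* of size $m$, and fill the last block of each type with unused dummy variables. By (2), there are at most $N/t$ dummies, so there are at most $2N/m$ blocks. For an assignment $x$ and a block $a$, write $x(a)\in\{0,1\}^m$ for the restriction of $x$ to $a$.

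**Topics.** Topic $j\in[r]$ *owns* the clauses in the groups of $T_j$. Let $B_j$ be the set of blocks whose type meets $T_j$. The non-dummy variables in these blocks are exactly the variables of the owned clauses. By Lemma 2(a), topic $j$ owns at most $4DN/t$ clauses, so

$$m|B_j|\le 12DN/t+N/t\le13DN/t. \tag{3}$$

If the sampled sets violate Lemma 2(a), the reduction stops and fails.

**Themes.** The themes of topic $j$ are the assignments $\sigma$ to the blocks of $B_j$ that satisfy all clauses owned by $j$. If some topic has no theme, then $\Phi$ is unsatisfiable and the reduction reports this. Theme $\sigma$ of topic $j$ has the $r$ keywords $(j,\sigma,i)$, for $i\in[r]$.

**Digests.** A *digest of index $i$* is a pair $(i,z)$, where $i\in[r]$ and $z$ assigns a string $z_a\in\{0,1\}^{m/t}$ to every block $a$. Theme $\sigma$ of topic $j$ *matches* $(i,z)$ if

$$h_i(\sigma(a))=z_a\qquad\text{for all }a\in B_j .$$

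**The tree.** Start with a center node. For every digest, attach a path of $r$ edges to the center, called its *leg*. For every topic $j$ and every theme $\sigma$ of $j$ that matches the digest $(i,z)$, attach a leaf with keyword $(j,\sigma,i)$ to the far end of that leg. No other node carries a keyword. All edges have cost 1. The budget is any $k$ with $2r^2\le k\le8r^2$.

### 5.3 Analysis

**Lemma 5.** *For a constant $C_1$, the instance has size at most $2^{C_1N/t}$ and can be built within that time. If $\Phi$ is satisfiable, some region has $BS(R)\le k$ and $OS(R)=r^2$.*

*Proof.* By (3), each topic has at most $2^{13DN/t}$ themes. A digest stores at most $2N/t$ bits besides its index, so there are at most $r2^{2N/t}$ digests. By (2), we have $r\le2^m\le2^{N/t}$ and $N\le(N/t)^2$. The tables and the tree can therefore be written down in time $2^{O(N/t)}$.

Let $x$ satisfy $\Phi$, with the dummies set to zero. Its restriction $\sigma_j$ to $B_j$ is a theme of topic $j$. For each $i$, take the leg of the digest $(i,z)$ with $z_a=h_i(x(a))$. Every $\sigma_j$ matches this digest, so we can also take the $r$ leaves on this leg with keywords $(j,\sigma_j,i)$, for $j\in[r]$. The region has $2r^2$ edges and contains all $r$ keywords of every $\sigma_j$. ■

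The following lemma is the core of the proof. It allows any number of digests with the same index.

**Lemma 6.** *Suppose the tables are good and $\Phi$ is far. Choose a theme $\sigma_j$ for each topic $j$, and any set $Z$ of digests. Call $(j,i)$ served if $\sigma_j$ matches a digest of index $i$ in $Z$. Then the number of served pairs is at most*

$$\tau|Z|+\frac{104D^2}{\varepsilon}\,\tau r .$$

*Proof.* We proceed in three steps.

1) *There are few deviations.* For each block $a$, consider the list of strings $\sigma_j(a)$ over the topics $j$ with $a\in B_j$. Let $\mathrm{top}_{i,a}$ be the map that Lemma 4 defines for this list. Call $(j,i,a)$ a *deviation* if $a\in B_j$ and

$$\sigma_j(a)\ne\mathrm{top}_{i,a}\big(h_i(\sigma_j(a))\big).$$

By Lemma 4 and (3), the total number of deviations is at most

$$4t\sum_{j=1}^r|B_j|\le\frac{52DrN}{m}. \tag{4}$$

2) *Each digest has few exceptional topics.* Fix $(i,z)\in Z$. Define a full assignment $y$ by $y(a)=\mathrm{top}_{i,a}(z_a)$, and set $y(a)$ to zero where this is undefined. Let $F$ be the set of clauses that $y$ falsifies. Since $\Phi$ is far, $|F|\ge\varepsilon N$.

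Call a topic *exceptional* for $(i,z)$ if it owns fewer than $\varepsilon N/(2\tau)$ clauses of $F$. Suppose that $\tau$ topics were exceptional. Together they would own fewer than $\varepsilon N/2$ clauses of $F$. By Lemma 2(b), at most $\eta M\cdot2DN/M=\varepsilon N/2$ clauses are owned by none of them. This contradicts $|F|\ge\varepsilon N$. So fewer than $\tau$ topics are exceptional for each digest.

3) *Every other served pair has many deviations.* Assign each served pair $(j,i)$ to one digest $(i,z)\in Z$ that $\sigma_j$ matches. At most $\tau|Z|$ pairs have a topic that is exceptional for the assigned digest.

Consider any other served pair, with $y$ and $F$ as in step 2. Topic $j$ owns at least $\varepsilon N/(2\tau)$ clauses of $F$. Each of them is satisfied by $\sigma_j$ and falsified by $y$, so it has a variable in a block $a\in B_j$ with $\sigma_j(a)\ne y(a)$. Since $\sigma_j$ matches $(i,z)$, we have

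$$y(a)=\mathrm{top}_{i,a}\big(h_i(\sigma_j(a))\big).$$

Thus $(j,i,a)$ is a deviation. One block meets at most $mD$ clauses, so the pair $(j,i)$ has at least $\varepsilon N/(2\tau mD)$ deviations.

Different pairs have different deviations. By (4), the number of these pairs is at most

$$\frac{52DrN}{m}\cdot\frac{2\tau mD}{\varepsilon N}=\frac{104D^2}{\varepsilon}\,\tau r .\qquad ■$$

**Lemma 7.** *Suppose the tables are good and $\Phi$ is far. For a constant $C_2$ and every $\beta\ge1$, each region with $BS(R)\le\beta k$ has $OS(R)\le C_2\beta tr$.*

*Proof.* Let $Z$ be the set of digests that have a keyword leaf in $R$. If $|Z|\ge2$, then $R$ contains the whole leg of each of them. Hence $|Z|\le\max\{1,\beta k/r\}\le8\beta r$.

For each topic $j$, let $\sigma_j$ attain the maximum in Definition 2. Then $OS(R)$ is the number of pairs $(j,i)$ such that the keyword $(j,\sigma_j,i)$ occurs in $R$. Every such pair is served by $Z$. The claim follows from Lemma 6 and $\tau=O(t)$. ■

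### 5.4 Hardness of ORS-TD

A *$(\rho,\beta)$-approximation*, for $\rho,\beta\ge1$, returns a region of cost at most $\beta k$ whose score is at least $1/\rho$ of the optimum for budget $k$. A randomized algorithm must do so with probability at least $2/3$. We may repeat it and keep the best region within cost $\beta k$.

Given good tables, Lemmas 5 and 7 show that such an algorithm separates satisfiable formulas from far ones whenever

$$\rho\beta<\frac{r}{C_2t}. \tag{5}$$

Indeed, its output scores at least $r^2/\rho$ in the first case and at most $C_2\beta tr$ in the second.

**Theorem 2.** *Assume Gap-ETH. There is a constant $c>0$ with the following property. For every $\gamma\ge1$ and every integer $k\ge1$, ORS-TD on unit-cost trees with budget $k$ has no $O(n^\gamma)$-time $(\rho,\beta)$-approximation with $\rho\beta\le c\sqrt k/\gamma$. In particular, for no function $g$ is there an $o(\sqrt k)$-approximation running in time $g(k)\,n^{O(1)}$.*

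*Proof.* Suppose such an algorithm exists. Then $c\sqrt k/\gamma\ge1$, so $k\ge8$ if $c$ is small. Put $r=\lfloor\sqrt{k/2}\rfloor$. Then $r\ge2$, $2r^2\le k\le8r^2$ and $r\ge\sqrt k/3$.

Let $t$ be the least power of two that is at least $\max\{2,C_1\gamma/\delta\}$. Since $t=O(\gamma)$, inequality (5) holds when $c$ is small enough.

Both $r$ and $t$ are fixed. We can therefore build one choice of good tables into the reduction, and (2) holds for all large $N$. By Lemma 5, building the tree and running the algorithm take time $O(2^{\gamma C_1N/t})=O(2^{\delta N})$. This contradicts (H1).

For the last statement, let $\gamma\ge1$ bound the exponent of $n$, and fix $k$ so large that the ratio is at most $c\sqrt k/\gamma$. Then $g(k)$ is a constant. ■

The reduction in this proof is deterministic. So (H1) for deterministic algorithms is enough to exclude deterministic approximations.

**Theorem 3.** *Assume randomized ETH. For some constant $C$, no polynomial-time algorithm for ORS-TD on unit-cost trees has ratio $\sqrt k/(\log\log k)^C$ for all large $k$.*

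*Proof.* Let $t$ be the least power of two that is at least $(\log N)^{\kappa+1}$. Put

$$\lambda=\lceil N^{1/(D+3)}\rceil,\qquad r=2^\lambda,\qquad k=2r^2 .$$

Since $tmM^D=O((t\lambda)^{D+2})$, condition (2) holds for large $N$. Sample the tables at random. They are good with probability at least $0.98$.

We have $\log\log k=\Theta(\log N)$. So (5) holds for large $N$ with $\beta=1$ and $\rho=\sqrt k/(\log\log k)^{\kappa+2}$. A polynomial-time algorithm with this ratio would solve Gap-SAT with bounded error in time $2^{O(N/t)}$, contradicting (H2). ■

## 6 Two Further Cases

### 6.1 Case 1: Networks of Bounded Degree

Road networks have small degrees, whereas our tree does not. With bounded degree and unit costs there are only $2^{O(k)}n$ feasible regions, so Theorem 2 cannot hold in that setting. For polynomial time, a nearly square-root bound remains.

**Theorem 4.** *Assume randomized ETH. For some constant $C$, no polynomial-time algorithm for ORS-TD on unit-cost trees of maximum degree three has ratio $\sqrt k/(\log k)^C$ for all large $k$.*

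*Proof.* Use the values of $t$ and $r$ from Theorem 3. Let $n_0$ be the number of nodes of the tree in Section 5.2, and put $L=\lceil\log n_0\rceil=O(N)$. Modify the tree as follows.

- Give every leg $rL$ edges.
- Join the legs by a binary tree of depth at most $L$, in place of the center.
- Attach the keyword leaves of each leg through a binary tree of depth at most $L$.

Set $k=3r^2L$. The new tree has maximum degree three and size polynomial in $n_0$.

If $\Phi$ is satisfiable, the keyword leaves chosen in Lemma 5 can be connected at cost at most $r(L+rL+rL)\le k$. They score $r^2$.

If $\Phi$ is far and the tables are good, a feasible region has keyword leaves of at most $k/(rL)=3r$ digests. By Lemma 6, it scores $O(tr)$.

The gap is $\Omega(r/t)=\Omega\big(\sqrt k/(t\sqrt L)\big)$. Both $t$ and $L$ are $O(N)$, and $N\le(\log k)^{D+3}$. The claim follows from (H2) as in Theorem 3. ■

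### 6.2 Case 2: Binary Constraint Satisfaction

Lemma 6 does not involve the tree, and it has a consequence outside region search. In *complete bipartite 2-CSP*, there are $r$ left variables and $r$ right variables with explicitly listed domains. There is one constraint for each left–right pair, and the goal is to satisfy as many constraints as possible. Here $n$ denotes the size of the instance.

For an integer $1\le\gamma\le r$, ratio $\lceil r/\gamma\rceil$ is achievable in time $n^{O(\gamma)}$. Split the right variables into sets of size at most $\gamma$. For each set, try all its assignments and choose a best value for each left variable. We show that this is optimal up to constant factors.

**Theorem 5.** *Assume Gap-ETH. There is $c>0$ such that, for all $\gamma\ge1$ and $r\ge2$, complete bipartite 2-CSP with $r$ variables per side has no $O(n^\gamma)$-time approximation with ratio at most $cr/\gamma$. Under randomized ETH, for some constant $C$, no polynomial-time algorithm has ratio $r/(\log\log r)^C$ for all large $r$.*

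*Proof.* Left variable $j$ ranges over the themes of topic $j$. Right variable $i$ ranges over the digests of index $i$. The constraint on $(j,i)$ requires that the two values match. The instance has size $2^{O(N/t)}$.

If $\Phi$ is satisfiable, all $r^2$ constraints can be satisfied, as in Lemma 5. If $\Phi$ is far and the tables are good, Lemma 6 with $|Z|=r$ shows that only $O(tr)$ can be satisfied. Choose the parameters as in Theorems 2 and 3. ■

## 7 Conclusion

The guarantee of AppORS holds for every monotone subadditive score whose cardinality problem can be approximated within a constant factor. We have shown that, under Gap-ETH, no polynomial-time or fixed-parameter algorithm improves its order for this class. The obstacle already appears for an explicit diversity score on unit-cost trees. The logarithmic ratios now known for ORS-SM therefore depend on submodularity beyond these two properties.

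Two questions remain. We do not know whether the factor $1/\gamma$ in Theorem 2 is tight for region search, as it is for 2-CSP. We also do not know whether ETH alone excludes every ratio $o(\sqrt k)$.

## References

[Badanidiyuru et al., 2012] A. Badanidiyuru, S. Dobzinski, and S. Oren. Optimization with demand oracles. In *EC*, 2012.

[Belgi and Nutov, 2026] A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[Cao et al., 2014] X. Cao, G. Cong, C. S. Jensen, and M. L. Yiu. Retrieving regions of interest for user exploration. *PVLDB*, 7(9), 2014.

[Cervenjak et al., 2026] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth. A radius-sensitive approximation algorithm for connected submodular maximization. In *AAMAS*, 2026.

[Chalermsook et al., 2017] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *FOCS*, 2017.

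[Chekuri and Pál, 2005] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

[Chen et al., 2020] X. Chen, X. Cao, Y. Zeng, Y. Fang, and B. Yao. Optimal region search with submodular maximization. In *IJCAI*, 2020.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[Dinur, 2016] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[Dinur and Manurangsi, 2018] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. In *ITCS*, 2018.

[Ghuge and Nagarajan, 2020] R. Ghuge and V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. In *SODA*, 2020.

[Guruswami et al., 2009] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

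[Halperin and Krauthgamer, 2003] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[Impagliazzo et al., 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[Karthik and Livni Navon, 2021] Karthik C. S. and I. Livni Navon. On hardness of approximation of parameterized set cover and label cover: Threshold graphs from error correcting codes. In *SOSA*, 2021.

[Karthik et al., 2019] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66(5), 2019.

[Kuo et al., 2014] T.-W. Kuo, K. C.-J. Lin, and M.-J. Tsai. Maximizing submodular set function with connectivity constraint: Theory and application to networks. *IEEE/ACM Transactions on Networking*, 23(2), 2014.

[Manurangsi and Raghavendra, 2017] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

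[Manurangsi et al., 2021] P. Manurangsi, A. Rubinstein, and T. Schramm. The strongish planted clique hypothesis and its consequences. In *ITCS*, 2021.

[Papadimitriou and Yannakakis, 1991] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.
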